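# A SHORT PROOF OF THE GENERALIZED THEOREM OF THE MAXIMUM

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of a theorem of Ausubel and Deneckere (1990). Suppose that the choice set is nonempty, compact and upper hemicontinuous, the objective is upper semicontinuous, and the set of payoff levels that can be reached or exceeded is lower hemicontinuous. Then the value is continuous and the optimal choice is upper hemicontinuous. One finite cover yields both conclusions, as well as the existence of a maximizer, in arbitrary topological spaces.

## 1. Introduction.

Three questions arise whenever an agent's decision problem depends on a parameter. Does a best choice exist? Does the optimal payoff move continuously with the parameter? Do the best choices at nearby parameters stay close to the original ones? Berge (1963) answered all three for a continuous objective and a continuous choice correspondence with nonempty compact values.

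Leininger (1984) allowed the objective to be discontinuous, and Ausubel and Deneckere (1990) weakened his hypotheses while strengthening his conclusion. To state their main result, let $\gamma(\lambda)\subset X$ be the choice set at the parameter $\lambda\in\Lambda$, let $f$ be the objective, and write

$$M(\lambda)=\sup\{f(x,\lambda): x\in\gamma(\lambda)\},\qquad m(\lambda)=\{x\in\gamma(\lambda): f(x,\lambda)=M(\lambda)\},$$

$$\Pi(\lambda)=\{y\in\mathbb R: y\le f(x,\lambda)\text{ for some }x\in\gamma(\lambda)\}.$$

**Generalized Theorem of the Maximum** (Ausubel and Deneckere, 1990, Theorem 2): Assume that $X$ and $\Lambda$ are topological spaces, $X$ is regular, $\gamma$ is upper hemicontinuous with nonempty compact values, $f:X\times\Lambda\to\mathbb R$ is upper semicontinuous, and $\Pi$ is continuous in the lower Vietoris topology. Then $M$ is continuous and $m$ is upper hemicontinuous.

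Tian and Zhou (1992) obtained a closely related theorem, and Walker (1979) extended Berge's result to preference relations.

The customary proofs treat the three questions separately and appeal to compactness for each. We treat them together. Around each feasible point we take a neighborhood on which the objective stays below a ceiling. At an optimal point the ceiling is set slightly above the value, and at any other point it is set below the value. Finitely many of these neighborhoods cover all nearby choice sets. The highest ceiling then bounds the value, and the low ceilings exclude maximizers.

The covering technique is classical. It is the one used for Berge's theorem on the upper semicontinuity of the value and for the tube lemma (Munkres, 2000, §26). Our contribution is to choose the ceilings so that this one step proves the whole theorem. This has three advantages. First, no preliminary theorem is needed, not even that of Weierstrass. Second, nets and closed graphs play no part. Third, $X$ need not be regular, and $f$ need be upper semicontinuous only on the feasible pairs.

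Section 2 contains the proof and compares it with earlier ones. Section 3 applies the same idea to Ausubel and Deneckere's geometrical theorem, for regular or Hausdorff $X$. Section 4 closes with an application to approximate optimization.

## 2. The Main Theorem.

A correspondence $g$ is ***upper hemicontinuous*** (u.h.c.) if $\{\lambda: g(\lambda)\subset V\}$ is open for every open $V$. It is ***lower hemicontinuous*** (l.h.c.) if $\{\lambda: g(\lambda)\cap V\neq\emptyset\}$ is open for every open $V$. Since the families $\{A: A\cap V\ne\emptyset\}$ generate the lower Vietoris topology, continuity in that topology is just lower hemicontinuity.

A function $h$ is ***upper semicontinuous*** (u.s.c.) if $\{h<t\}$ is open for every real $t$, and ***lower semicontinuous*** (l.s.c.) if $\{h>t\}$ is open for every real $t$. The set of feasible pairs, $\Gamma=\{(x,\lambda):x\in\gamma(\lambda)\}$, carries the topology inherited from $X\times\Lambda$.

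**Theorem 1:** Let $X$ and $\Lambda$ be arbitrary topological spaces. Assume that $\gamma$ is u.h.c. with nonempty compact values, $f:\Gamma\to\mathbb R$ is u.s.c., and $\Pi$ is l.h.c. Then:

(a) $M$ is real-valued and continuous; and

(b) $m$ is u.h.c., with nonempty compact values.

**Proof:** We have $M(\lambda)>t$ exactly when $\Pi(\lambda)$ meets $(t,\infty)$, so $M$ is l.s.c.

Fix $\lambda_0\in\Lambda$, $\epsilon>0$, and an open set $V\supset m(\lambda_0)$. For each $x\in\gamma(\lambda_0)$ choose a real number $t_x>f(x,\lambda_0)$, with[^1]

$$t_x=M(\lambda_0)+\epsilon\ \text{ if } x\in m(\lambda_0),\qquad\qquad t_x<M(\lambda_0)\ \text{ otherwise.}$$

Since $f$ is u.s.c., there are open sets $U_x\ni x$ and $O_x\ni\lambda_0$ such that $f<t_x$ on $\Gamma\cap(U_x\times O_x)$. In the first case intersect $U_x$ with $V$, and in the second intersect $O_x$ with the open set $\{M>t_x\}$. Then, for each $x$,

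$$U_x\subset V\qquad\text{or}\qquad M>t_x\text{ on }O_x. \tag{1}$$

Choose a finite set $S\subset\gamma(\lambda_0)$ such that the sets $U_x$, $x\in S$, cover $\gamma(\lambda_0)$. Since $\gamma$ is u.h.c.,

$$O=\Big\{\lambda\in\bigcap_{x\in S}O_x:\ \gamma(\lambda)\subset\bigcup_{x\in S}U_x\Big\}$$

is an open neighborhood of $\lambda_0$. If $\lambda\in O$ and $z\in\gamma(\lambda)$, then $z\in U_x$ for some $x\in S$. Hence $f(z,\lambda)<t_x$, and by (1) either $z\in V$ or $f(z,\lambda)<M(\lambda)$. Thus, for all $\lambda\in O$,

$$M(\lambda)\le\max_{x\in S}t_x\le M(\lambda_0)+\epsilon\qquad\text{and}\qquad m(\lambda)\subset V. \tag{2}$$

Taking $\lambda=\lambda_0$ gives an $x\in S$ with $t_x\ge M(\lambda_0)$, and such an $x$ belongs to $m(\lambda_0)$. So the maximum is attained and finite, and (2) says that $M$ is u.s.c. and $m$ is u.h.c. at $\lambda_0$. Finally, $m(\lambda_0)=\{x\in\gamma(\lambda_0):f(x,\lambda_0)\ge M(\lambda_0)\}$ is closed in $\gamma(\lambda_0)$, hence compact. Q.E.D.

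[^1]: Neither finiteness nor attainment is presupposed. If $M(\lambda_0)$ were infinite or unattained, every $x$ would fall under the second case.

We add three remarks. First, a u.s.c. function on $X\times\Lambda$ restricts to a u.s.c. function on $\Gamma$. Theorem 1 therefore contains the Generalized Theorem of the Maximum at full strength.

Second, Ausubel and Deneckere precede their main result with a characterization (their Theorem 1). For any $f$ and any nonempty-valued $\gamma$, the value $M$ is u.s.c. (l.s.c., continuous) if and only if $\overline\Pi=\operatorname{cl}\Pi$ is u.h.c. (l.h.c., both). We did not need this, but their argument for it can be put in two identities. Since $\overline\Pi(\lambda)=\{y\in\mathbb R:y\le M(\lambda)\}$, every open $B\subset\mathbb R$ other than $\emptyset$ and $\mathbb R$ satisfies

$$\{\lambda:\overline\Pi(\lambda)\subset B\}=\{M<\inf(\mathbb R\setminus B)\},\qquad \{\lambda:\overline\Pi(\lambda)\cap B\ne\emptyset\}=\{M>\inf B\}.$$

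The two excluded sets impose no condition, and half-lines $B$ produce every real threshold. This proves the characterization. An open set meets $\overline\Pi(\lambda)$ exactly when it meets $\Pi(\lambda)$, so the hypothesis on $\Pi$ in Theorem 1 is equivalent to the lower semicontinuity of $M$.

Third, Berge's theorem follows. Suppose that $f$ is continuous on $\Gamma$ and that $\gamma$ is both u.h.c. and l.h.c., with nonempty compact values. If $M(\lambda_0)>t$, there are open sets $U$ meeting $\gamma(\lambda_0)$ and $O\ni\lambda_0$ with $f>t$ on $\Gamma\cap(U\times O)$. For $\lambda$ near $\lambda_0$ the set $\gamma(\lambda)$ still meets $U$, so $M(\lambda)>t$. Thus $M$ is l.s.c., and Theorem 1 applies. In particular, one can omit the proviso in Aliprantis and Border (2006, Theorem 17.31) that $X$ be Hausdorff or that $f$ extend continuously to $X\times\Lambda$.

Let us now compare the proof with the three earlier methods known to us, counting in each case the auxiliary results on which it depends.

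The *closed graph method* is Berge's, and Ausubel and Deneckere follow it. They first obtain the continuity of $M$ from their characterization and the closedness of a certain projection. They next use regularity to show that $\gamma$ has a closed graph, and nets to show that $m$ does. An intersection theorem then converts this into upper hemicontinuity. The projection step and the intersection theorem each contain a compactness argument, and two results are imported from Klein and Thompson (1984, Theorems 7.1.15 and 7.3.10(ii)).

The *net method* is used, for continuous objectives and possibly noncompact choice sets, by Feinberg, Kasyanov and Voorneveld (2014). It rests on a characterization of compact-valued u.h.c. correspondences by accumulation points of nets. One direction is applied to $\gamma$, once for the value and once for the maximizers, and the converse is applied to $m$. The final deduction is brief, but the covering argument has been moved into the characterization.

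The *tube method* is the closest to ours and, in our view, the simplest of the three. See Wilkins (2018, Section 2) for its use in Euclidean spaces. One first proves, by a finite cover, that $\{\lambda:\gamma(\lambda)\times\{\lambda\}\subset W\}$ is open whenever $W\subset X\times\Lambda$ is open. Under the present hypotheses one would apply this lemma to $\{f<t\}$ for the value, apply it again to $\{f<M\}\cup(V\times\Lambda)$ for the maximizers, and invoke Weierstrass for attainment. Our proof has the same steps as the proof of the lemma alone: choose rectangles, take a finite subcover, and intersect. The choice of ceilings replaces both applications and the appeal to Weierstrass. The saving here is smaller than over the other two methods, and it lies in the arrangement of a classical argument.[^2]

[^2]: We have not compared our argument line by line with those of Walker (1979) and Tian and Zhou (1992). The principle that a strictly inferior choice remains inferior under small perturbations is already central to Walker's theorem. We claim no priority for it, or for the fact that regularity is dispensable.

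## 3. The Geometrical Theorem.

Ausubel and Deneckere also show that the conclusions hold when the graph of the objective, suitably filled in, moves continuously with the parameter (their Theorem 3). They do so by recovering the hypotheses of their main theorem one at a time. Ceilings give a direct proof, and here two of them suffice.

Give $\mathbb R^*=[-\infty,\infty)$ its order topology, and let $G(\lambda)=\{(x,f(x,\lambda)):x\in\gamma(\lambda)\}$. Form $\tilde G(\lambda)$ by taking the closure of $G(\lambda)$ in $X\times\mathbb R^*$ and then adding every vertical segment whose endpoints lie in that closure. Continuity of $\tilde G$ in the Vietoris topology means that it is both u.h.c. and l.h.c.

**Theorem 2:** Let $X$ be a regular or Hausdorff space, and let $\Lambda$ be any topological space. Assume that $\gamma$ has nonempty compact values, each $f(\cdot,\lambda):X\to\mathbb R$ is u.s.c., and $\tilde G$ is both u.h.c. and l.h.c. Then (a) and (b) of Theorem 1 hold.

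**Proof:** By Theorem 1 with a one-point parameter space, a u.s.c. function on a nonempty compact set has a nonempty compact set of maximizers. So $M$ is finite and $m$ has nonempty compact values. Moreover,

$$G(\lambda)\subset\tilde G(\lambda)\subset\{(x,y): x\in\operatorname{cl}\gamma(\lambda),\ y\le f(x,\lambda),\ y\le M(\lambda)\}, \tag{3}$$

because the set on the right is closed, contains $G(\lambda)$, and has intervals as its vertical sections. By (3), $M(\lambda)>t$ exactly when $\tilde G(\lambda)$ meets $X\times(t,\infty)$. Hence $M$ is l.s.c.

Fix $\lambda_0$, $\epsilon>0$, and an open set $V\supset m(\lambda_0)$. The set $\gamma(\lambda_0)\setminus V$ is compact and contains no maximizer, so there is a real $s<M(\lambda_0)$ with $f(\cdot,\lambda_0)<s$ on it. Define the open set

$$W=\big(V\times[-\infty,M(\lambda_0)+\epsilon)\big)\ \cup\ \big(X\times[-\infty,s)\big).$$

The set $A=\{x:(x,f(x,\lambda_0))\in W\}$ contains $\gamma(\lambda_0)$, and it is open because $f(\cdot,\lambda_0)$ is u.s.c. It therefore contains $\operatorname{cl}\gamma(\lambda_0)$. Indeed, if $X$ is Hausdorff then $\gamma(\lambda_0)$ is closed, and if $X$ is regular then $\gamma(\lambda_0)$ is covered by finitely many open sets whose closures lie in $A$. A point of $W$ stays in $W$ when its second coordinate is lowered, so (3) gives $\tilde G(\lambda_0)\subset W$.

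For all $\lambda$ near $\lambda_0$ we thus have $G(\lambda)\subset\tilde G(\lambda)\subset W$ and $M(\lambda)>s$. The inclusion gives $M(\lambda)\le M(\lambda_0)+\epsilon$. Together with the inequality, it gives $m(\lambda)\subset V$. Q.E.D.

Unlike Theorem 1, this result fails in arbitrary spaces. Let $X=\{0,1\}$ have the open sets $\emptyset$, $\{1\}$ and $X$. Take $\Lambda=[0,1]$ and $f\equiv0$, with $\gamma(0)=\{1\}$ and $\gamma(\lambda)=X$ for $\lambda>0$. Then $\tilde G(\lambda)=X\times\{0\}$ for every $\lambda$, yet $m=\gamma$ is not u.h.c. at $0$.

## 4. Conclusion.

The finite cover of Section 2 also yields a familiar stability property for an agent who optimizes only approximately. Under the hypotheses of Theorem 1, for every $\lambda_0$ and every open $V\supset m(\lambda_0)$, there is a $\delta>0$ such that

$$\{z\in\gamma(\lambda): f(z,\lambda)\ge M(\lambda)-\delta\}\subset V\qquad\text{for all }\lambda\text{ near }\lambda_0.$$

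To see this, keep the notation of the proof of Theorem 1. Since $S$ is finite, we can choose $\delta>0$ with $t_x<M(\lambda_0)-2\delta$ for every $x\in S\setminus m(\lambda_0)$. Shrink $O$ so that $M>M(\lambda_0)-\delta$ on it. If $\lambda\in O$ and $z\in\gamma(\lambda)\setminus V$, then $z\in U_x$ for some $x\in S\setminus m(\lambda_0)$, and so $f(z,\lambda)<t_x<M(\lambda)-\delta$. An agent who slightly misjudges the parameter, and also falls slightly short of the optimum, still chooses near the true optimal set.
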